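# Decoupling and State Merging Under Complexity Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The computational min-entropy measures how well an efficient observer can recover a maximally entangled state. It does not say how much entanglement that observer can use, or how much of a system can be hidden from them. We prove coding theorems for both questions, for circuits that may depend on the state. First, we give a smoothing of the computational min-entropy that respects computational indistinguishability and obeys a fully quantum chain rule for short leakage. It satisfies a decoupling theorem for systems of any size, with the information-theoretic exponent and polynomial overhead. Second, for a system $A$ of fixed size and arbitrary side information $B$, we define a computational conditional entropy $h(A|B)$ by a single-copy formula. Every state can be merged efficiently at any entanglement cost above $h$ per copy, which gives a computational hashing inequality with no rank assumption. For efficiently preparable states, the same number sets the rate of computational decoupling. For these states both rates are optimal, with strong converses, among efficient protocols on logarithmically many copies. The protocols extend qubit by qubit to extensive $A$.

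## I. From accessible correlations to achievable rates

The conditional entropy $H(A|B)$ governs two complementary tasks. It is the entanglement cost of transferring $A$ to the holder of $B$ [2], and when it is negative it gives a rate of entanglement distillation [3]. It also determines how much of $A$ can be decoupled from $B$ [4]. Smooth entropies and their asymptotic equipartition property (AEP) connect the two tasks [5]. All these results let the holder of $B$ perform arbitrary operations. When $B$ is a many-body system, the decoders may be far too complex, and decoupling removes correlations that no feasible experiment would detect.

Yángüez, Avidan, Kochanowski and Hahn [1] showed how large this discrepancy can be. They derived the computational min-entropy of [6, 7] from the cone of efficient Choi operators and proved nearly maximal separations from the ordinary min-entropy. Their quantity describes a fidelity, often an exponentially small one, and does not determine the rates of the two tasks. They also asked how it should be smoothed. Statistical smoothing gives chain rules [6, 7] but assigns low entropy to pseudorandom states. Computational smoothing treats such states correctly, but its chain rule was established in [8] only when the source and the prior side information are classical.

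We answer this question by smoothing the witness of low entropy and leaving the state unchanged. The resulting entropy has both desired properties, and it controls one-shot decoupling and state merging.

Our main result concerns many copies. For $A$ of fixed size, both rates are given by one quantity, defined through least-squares problems over efficient operators on a single copy. Thus efficient single-copy evidence of coherent information can be turned into an efficient distillation protocol. Conversely, for efficiently preparable states, the correlations that such evidence misses can be ignored when decoupling from an efficient observer.

Earlier characterizations of efficient distillation concern the worst case over a class of states. The optimal rate is a min-entropy for pure states [9]. For mixed states it is a Rényi coherent information, attained efficiently by a universal protocol under polynomial rank conditions [10]. Our formula applies to each individual state, of any rank, at the price of state-dependent circuits. Computational hypothesis testing was developed in [11–13], where the many-copy quantities are defined by regularization. Extraction from the computational min-entropy was known for a classical register $A$ [6]. Our single-copy formula plays the role of the classical characterization of pseudoentropy by Vadhan and Zheng [14].

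Several ingredients are borrowed. Smoothing at the level of measurements appears, without complexity constraints, in [15]. The decoupling proof extends the quantum Goldreich–Levin algorithm [16], and a related passage from predicting Pauli operators to recovering entanglement is used in [17]. The decoder is of the Yoshida–Kitaev type [18]. The single-copy formula restricts Kosaki's variational expression [19], and its analysis uses ideas from [20, 21]. Its extension to long blocks is a hybrid argument in the spirit of quantum parallel repetition [22].

### A. Complexity-constrained observers

As in [1], complexity is gate count, ancillas start in $|0\rangle$, and circuits may depend on the state but receive no quantum advice. We allow all two-qubit gates. By the Solovay–Kitaev theorem, passing to a finite universal gate set costs polynomial overhead and exponentially small error. A size bound $s$ is always at least a fixed constant times the number of qubits involved.

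System $A$ has $n_A$ qubits and dimension $d$. We write $\pi$ for a maximally mixed state and $\Omega$ for the standard maximally entangled state. A state is *$s$-preparable* if a circuit of size $s$ prepares a purification of it.

Let $\mathbf E_s$ be the set of effects of binary tests of size $s$, and put
$$\Delta_s(\rho,\sigma)=\max_{M\in\mathbf E_s}|\operatorname{tr}M(\rho-\sigma)|.$$
Let $\mathbf J_s$ be the set of Choi operators $J=d\,(\mathrm{Id}\otimes T^*)(\Omega_{AA'})$ of channels $T:B\to A'$ of size $s$. They satisfy $\operatorname{tr}_AJ=I_B$. The computational min-entropy of [1, 7] is
$$H^c_s(A|B)_\rho=-\log\max_{J\in\mathbf J_s}\operatorname{tr}\rho J .$$

## II. Smooth computational min-entropy

**Definition 1.** For $0<\varepsilon\le1$,
$$H^{c,\varepsilon}_s(A|B)_\rho=\min\{\lambda:\ M\le2^\lambda J,\ \operatorname{tr}\rho M\ge\varepsilon,\ M\in\mathbf E_s,\ J\in\mathbf J_s\}.$$

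A state has low entropy if it passes an efficient test on $AB$ that certifies the performance of an efficient recovery channel on $B$. The entropy is at most $n_A$, nondecreasing in $\varepsilon$ and nonincreasing in $s$. For $s=\infty$ it is the usual hypothesis-testing entropy $\min\{\log\|\operatorname{tr}_AM\|:\operatorname{tr}\rho M\ge\varepsilon\}$.

### A. Indistinguishability and leakage

**Theorem 2.** The following hold for systems of any size.

1. $H^{c,\varepsilon}_s(A|B)\ge H^c_s(A|B)-\log(1/\varepsilon)$.
2. If $\Delta_s(\rho,\sigma)\le\eta$, then $H^{c,\varepsilon+\eta}_s(A|B)_\rho\ge H^{c,\varepsilon}_s(A|B)_\sigma$.
3. If $Z$ has $\ell$ qubits and $0<\theta<1$, then, with $s'=O(4^\ell s/\theta)$,
$$H^{c,\varepsilon}_s(A|BZ)\ge H^{c,(1-\theta)\varepsilon}_{s'}(A|B)-2\ell-\log(2/\theta).$$

The proof is in Section B.1. By the first two items, pseudorandom states have nearly full entropy. The overhead in the third is polynomial for logarithmic leakage. Some restriction on the leakage is necessary, since the seed of a pseudorandom generator could leak.

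### B. Decoupling

Let $\{U_g\}$ be the Clifford 2-design described in Section A.2. Apply a random $U_g$ to $A$, keep $m$ qubits $A_+$, and discard the remainder $A_-$. The real and ideal outputs are
$$\omega=\mathbb E_g\,|g\rangle\langle g|\otimes\operatorname{tr}_{A_-}U_g\rho U_g^\dagger,\qquad \omega_0=\mathbb E_g\,|g\rangle\langle g|\otimes\pi_{A_+}\otimes\rho_B .$$

**Theorem 3 (computational decoupling).** For every state $\rho_{AB}$, with $s'=O(s)+\mathrm{poly}(n_A)$,
$$\Delta_s(\omega,\omega_0)\le2^{\frac12\left(2m-n_A-H^c_{s'}(A|B)\right)} .$$
Moreover, if $2m\le n_A+H^{c,\varepsilon}_{s'}(A|B)$, then $\Delta_s(\omega,\omega_0)\le2\sqrt\varepsilon$.

The proof is in Section B.2. The exponent is that of the information-theoretic theorem [4].

Theorem 3 also identifies the assumption needed for a separation against all polynomial observers. An *EFI pair* [23] consists of two efficiently preparable families that are almost perfectly distinguishable in principle and indistinguishable in polynomial size. Here the preparation may be non-uniform.

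**Corollary 4.** EFI pairs exist if and only if there are an efficiently preparable family $\rho_n$ and an inverse polynomial $\varepsilon_0$ such that
$$H^{c,\varepsilon}_s(A|B)_{\rho_n}-H^{c,\varepsilon_0}_\infty(A|B)_{\rho_n}=\omega(\log n)$$
for every polynomial $s$ and every inverse polynomial $\varepsilon$.

### C. State merging

Let $\psi_{ABR}$ purify $\rho_{AB}$. In state merging, Alice holds $A$, Bob holds $B$, and they share $e_0$ ebits. Using local operations and classical communication (LOCC), they must produce $e_1$ ebits together with $\psi_{\hat ABR}$, where $\hat A$ belongs to Bob. The *cost* is $e_0-e_1$, and the *fidelity* is the overlap with this pure target.

**Theorem 5 (one-shot merging).**

1. Let $\varepsilon\le1/2$, and let $c\le n_A$ be an integer with $c\ge H^{c,1-\varepsilon}_s(A|B)+\log(2/\varepsilon)$. There is a one-way protocol with cost $c$, $e_0=\max(c,0)$, fidelity at least $1-10\varepsilon$, and size $2^{(n_A-c)/2}(O(s)+\mathrm{poly}(n_A))$.
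2. Suppose that $\rho$ is $s$-preparable and that an LOCC protocol of size $s$ has cost $c$ and fidelity $F$. Then some $M\in\mathbf E_{O(s)}$ satisfies $\operatorname{tr}\rho M\ge F^2$ and $\operatorname{tr}(I_A\otimes\rho_B)M\le2^c$.

The proof is in Section B.3. The decoder size depends on $B$ only through $s$.

## III. Computational conditional entropy

An operator has *cost* $s$ if it equals $(I\otimes\langle0|)U(I\otimes|0\rangle)$ for a circuit $U$ of size $s$. Let $\mathbf O_s$ be the set of operators $\alpha x$, where $x$ has cost $s$ and $\alpha$ is a scalar with $|\alpha|\le s$.

**Definition 6.** Put $\sigma=\pi_A\otimes\rho_B$ and, for $t>0$,
$$K_s(t)=\min_{x\in\mathbf O_s}\ \operatorname{tr}\rho(I-x)^\dagger(I-x)+t\operatorname{tr}\sigma xx^\dagger ,$$
where $x$ acts on one copy of $AB$. The *computational conditional entropy* is
$$h_s(A|B)=n_A-D_s,\qquad D_s=\frac1{\ln2}\int_0^\infty\Big(\frac t{1+t}-K_s(t)\Big)\frac{dt}t .$$

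With $x$ unrestricted, $D_s$ becomes the relative entropy $D(\rho\|\sigma)$ [19]. Hence $H(A|B)\le h_s\le n_A$, and $h_s$ decreases to $H(A|B)$ as $s\to\infty$.

### A. Asymptotic equipartition

**Theorem 7 (computational AEP).** Fix $n_A$ and $\delta>0$. There are constants $C,\gamma,k_0>0$ such that the following hold for every $B$, every $\rho_{AB}$, every $s$ and every $k\ge k_0$, with $\varepsilon=2^{-\gamma k}$.

1. $H^{c,1-\varepsilon}_{(ks)^C}(A^k|B^k)_{\rho^{\otimes k}}\le k\,(h_s+\delta)$.
2. If $\rho$ is $s$-preparable, then $H^{c,\varepsilon}_s(A^k|B^k)_{\rho^{\otimes k}}\ge k\,(h_{(2^ks)^C}-\delta)$.

The proof occupies Section C.

### B. Optimal rates

**Theorem 8 (main theorem).** Fix $n_A$ and $\delta>0$. There are constants $C,\gamma,k_0>0$ such that the following hold for every $B$, every $\rho_{AB}$, every $s$ and every $k\ge k_0$, with $s'=(2^ks)^C$.

1. A one-way protocol of size $s'$ merges $\rho^{\otimes k}$ with fidelity at least $1-2^{-\gamma k}$ and cost at most $k(h_s+\delta)$. If $h_s+\delta\le0$, it uses no initial entanglement and distills at least $k(-h_s-\delta)$ ebits.
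2. If $\rho$ is $s$-preparable, every LOCC merging protocol of size $s$ and cost at most $k(h_{s'}-\delta)$ has fidelity at most $2^{-\gamma k}$.
3. If $\rho$ is $s$-preparable and $2m\le k(n_A+h_{s'}-\delta)$, then Clifford decoupling of $A^k$ gives $\Delta_s(\omega,\omega_0)\le2^{-\gamma k}$.
4. If $2m\ge k(n_A+h_s+\delta)$, then $\Delta_{s's_0}(\omega,\omega_0)\ge1-2^{-\gamma k}$ for every random family of unitaries $U_g$ on $A^k$ that can be applied, given $g$, in size $s_0$.

The proof is in Section D. To read the theorem asymptotically, take an efficiently preparable family $\rho_n$ with $A$ of fixed size. Consider polynomial-size protocols on $k$ copies, where $k\to\infty$ and $k=O(\log n)$. Their optimal merging cost per copy is exactly
$$h=\inf_c\ \limsup_{n\to\infty}h_{n^c}(A|B)_{\rho_n}.$$
Running logarithmic blocks in parallel achieves the same rates on any fixed polynomial number of copies, with inverse-polynomial error.

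Item 1 is a computational hashing inequality, and it applies even to states that are hard to prepare. For example, let $\rho=\Pi/\operatorname{tr}\Pi$ for a projector $\Pi\in\mathbf E_s$, such as the ground-space projector of a commuting local Hamiltonian. The unrestricted minimizer in Definition 6 solves $x\rho+t\sigma x=\rho$. One solution is
$$x=(I+tY)^{-1}\Pi,\qquad Y=I_A\otimes\operatorname{tr}_A\Pi/d .$$
For bounded $t$, a polynomial of constant degree in $Y$ approximates the inverse. Thus $h_{O(s)}\le H(A|B)+\delta$, and the coherent information of these states is efficiently distillable whatever their rank.

Since the two tasks have the same rate, $h$ also inherits the chain rule in both directions.

**Corollary 9.** Fix $\delta>0$ and the sizes of $A_1$ and $A_2$. There is a constant $C$ such that every $s$-preparable state satisfies
$$h_{s^C}(A_1A_2|B)\le h_s(A_1|B)+h_s(A_2|A_1B)+\delta,$$
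$$h_{s^C}(A_1|B)+h_{s^C}(A_2|A_1B)\le h_s(A_1A_2|B)+\delta .$$

### C. Extensive systems

For $A$ of any size, order its qubits and define
$$\vec h_s=\sum_{i=1}^{n_A}h_s(A_i|A_1\cdots A_{i-1}B).$$
This is a quantum counterpart of next-bit pseudoentropy [24]. It decreases to $H(A|B)$ as $s\to\infty$.

**Theorem 10.** Fix $\delta>0$. For every $\rho_{AB}$, every $s$ and every $0<\varepsilon<1/2$ there are $k=O(\log(n_A/\varepsilon))$ and $s'=(s/\varepsilon)^{O(1)}$ with the following properties. The implied constants depend only on $\delta$.

1. A one-way protocol of size $s'$ merges $\rho^{\otimes k}$ with fidelity at least $1-\varepsilon$ and cost at most $k(\vec h_s+\delta n_A)$. It may borrow ebits even when this cost is negative.
2. If $\rho$ is $s$-preparable, a random Clifford circuit of polynomial size decouples at least $k(n_A+\vec h_{s'}-\delta n_A)/2$ qubits of $A^k$ from $B^k$, with $\Delta_s\le\varepsilon$.

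## IV. Discussion and open problems

The separations of [1] show that information-theoretic entropies can badly misstate what an efficient observer can do. Our results show that the relations between the basic tasks nevertheless survive. For an efficiently preparable state and a small system $A$, one single-copy quantity still marks the threshold between decoupling and recovery.

There are three limitations. The converses are stated for $A$ of fixed size. The constants in Theorem 7 come from a compactness argument and are not explicit. Finally, the converses lose a factor $2^{O(k)}$ in circuit size, so they constrain polynomial observers only for $k=O(\log n)$.

For decoupling, a superpolynomial loss is unavoidable if quantum-secure pseudorandom generators exist. Let $A$ consist of one maximally mixed qubit and one qubit in $|0\rangle$, with $B$ trivial. Theorem 8 gives the rate $3/2$. Given $k$ copies, however, one can use $\sqrt k$ mixed qubits as a seed, add the generator's output to the pure qubits, and discard the seed. Against observers of size $\mathrm{poly}(k)$, this has rate $2-o(1)$.

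We do not know whether polynomially long blocks can also lower the cost of merging. It is also open whether the protocols can have size polynomial in $1/\delta$, and whether the borrowed entanglement in Theorem 10 is necessary.

# Supplemental Material

## A. Preliminaries

### A.1 Efficient operators

We use the following standard facts [25].

**(F1)** Costs are invariant under adjoints and add under products and tensor products. A linear combination of $L$ operators of cost $s$, with coefficients of total modulus at most $1$, has cost $\mathrm{poly}(L)\,s$.

**(F2)** If $x$ has cost $s$, then $x^\dagger x\in\mathbf E_{O(s)}$. If $M\in\mathbf E_s$, then $M=z^\dagger z$ for some $z$ of cost $O(s)$, and $M$, $I-M$ and $2M-I$ have cost $O(s)$.

**(F3)** If $x$ acts on two systems and has cost $s$, and $\tau$ is $r$-preparable, then $\operatorname{tr}_2[(I\otimes\tau)x]$ has cost $O(s+r)$. The same holds for effects.

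**(F4)** Let $x$ have cost $s$, and write $x^\dagger x=\sin^2\Theta$ with $0\le\Theta\le\pi/2$. For odd $\ell$, the operator $x\,\sin(\ell\Theta)/\sin\Theta$ has cost $O(\ell s)$. For even $\ell$, so does $\cos(\ell\Theta)$.

For a positive integer $L$, put $f_L(y)=1-(1-y)^L$. On $[0,1]$, Bernoulli's inequality gives
$$\frac{Ly}{1+Ly}\le f_L(y)\le\min(1,Ly),\qquad Ly\,(1-f_L(y))\le f_L(y).\tag{1}$$
If $M\in\mathbf E_s$, then $f_L(M)\in\mathbf E_{O(Ls)}$. Indeed, write $I-M=z^\dagger z$. Then $(I-M)^L=y^\dagger y$, where $y$ is an alternating product of $L$ factors $z$ and $z^\dagger$.

**Lemma A.1.** Let $M\in\mathbf E_s$ act on $WZ$, where $Z$ has $\ell$ qubits. Put $Y=2^{-\ell}\operatorname{tr}_ZM$ and $L=\lceil4^\ell/\theta\rceil$. Then $M'=f_L(Y)$ lies in $\mathbf E_{O(Ls)}$ and satisfies
$$M'\le LY,\qquad M'\otimes I_Z\ge(1-\theta)M .$$

*Proof.* The operator $Y\otimes I$ is the average of the $4^\ell$ Pauli conjugates of $M$, so $LY\otimes I\ge M/\theta$. By (1) and the operator monotonicity of $y/(1+y)$, we get $M'\otimes I\ge M/(\theta+M)\ge(1-\theta)M$. The other claims follow from (1) and (F3). ∎

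**Lemma A.2.** Let $V:B\to A'W$ have cost $s$, and put $z=\langle\Omega|_{AA'}(I_A\otimes V)$. Then $d\,z^\dagger z\le J$ for some $J\in\mathbf J_s$.

*Proof.* Run the circuit of $V$ without its final projection and keep only $A'$. The Choi operator of this channel is $d\,z^\dagger z$ plus the positive contributions of the other outcomes. ∎

We repeatedly use the teleportation identity $\langle\Omega|_{AA'}|\Omega\rangle_{A'A''}=d^{-1}I_{A\to A''}$.

### A.2 A family of Clifford unitaries

Let $\mathbb F$ be the field with $d$ elements. Using trace-dual bases, label the Hermitian Pauli operators $P_u$ by $u\in\mathbb F^2$, so that commutation is governed by $\mathrm{Tr}(u_1v_2+u_2v_1)$. Every $g\in SL_2(\mathbb F)$ preserves this form. Hence there is a Clifford unitary $U_g$ with
$$U_g^\dagger P_uU_g=\operatorname{sgn}(g,u)P_{gu},$$
and both its circuit and the sign are computable in polynomial time [26]. For uniform $g$ and $u\ne0$, the label $gu$ is uniform among nonzero labels.

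For each $u\neq0$, fix an efficiently computable $g_u\in SL_2(\mathbb F)$ with first column $u$. The solutions of $gu=v$ are the matrices $g=g_v\left(\begin{smallmatrix}1&a\\0&1\end{smallmatrix}\right)g_u^{-1}$ with $a\in\mathbb F$. Therefore
$$(g,u)\mapsto(v,a,u)\tag{2}$$
is a bijection on nonzero labels that is efficient in both directions. Fixing $u$ indexes the $d^3-d$ group elements by strings of $3n_A$ bits.

## B. One-shot results

### B.1 Proof of Theorem 2

If $M\le2^\lambda J$ and $\operatorname{tr}\rho M\ge\varepsilon$, then $\operatorname{tr}\rho J\ge\varepsilon2^{-\lambda}$. This is item 1. A test that accepts $\rho$ with probability $\varepsilon+\eta$ accepts $\sigma$ with probability at least $\varepsilon$. This is item 2.

For item 3, take a feasible triple $(M,J,\lambda)$ on $ABZ$ and apply Lemma A.1. Then $\operatorname{tr}\rho_{AB}M'\ge(1-\theta)\varepsilon$ and $M'\le L2^\lambda J'$, where $J'=2^{-\ell}\operatorname{tr}_ZJ$. The operator $J'$ belongs to the channel $T(\,\cdot\otimes\pi_Z)$, and $L\le2\cdot4^\ell/\theta$. ∎

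### B.2 Proofs of Theorem 3 and Corollary 4

Let $E\in\mathbf E_s$ distinguish $\omega$ from $\omega_0$ with advantage $\Delta$. We construct $M\in\mathbf E_{s'}$ and $J\in\mathbf J_{s'}$ with
$$\operatorname{tr}\rho M\ge\tfrac9{16}\Delta^2,\qquad M\le2^{2m-n_A-2}J .\tag{3}$$
Both statements of the theorem follow directly from (3).

*The test.* Put $O_g=\langle g|(2E-I)|g\rangle$ and expand $O_g=\sum_uP_u\otimes O_{g,u}$, where $u$ ranges over the $4^m$ labels supported on $A_+$. By copying $g$ before running $E$, the controlled operator $\sum_g|g\rangle\langle g|\otimes O_g$ has cost $O(s)$. Define the Hermitian operator
$$X=d^{-3}\sum_gU_g^\dagger(O_g-I\otimes O_{g,0})U_g=\sum_{v\ne0}P_v\otimes X_v,$$
where
$$X_v=d^{-3}\sum_{u\ne0}\ \sum_{g:\,gu=v}\operatorname{sgn}(g,u)\,O_{g,u}.$$
The operator $O_{g,0}$ is obtained by feeding $\pi_{A_+}$ into $O_g$, so $|\operatorname{tr}\rho X|=2(1-d^{-2})\Delta$. Using a uniform superposition of $3n_A$-bit strings, $X/2$ has cost $O(s)+\mathrm{poly}(n_A)$. Put $M=X^2/4$. Then $\operatorname{tr}\rho M\ge(\operatorname{tr}\rho X)^2/4\ge9\Delta^2/16$.

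*The recovery channel.* Define an operator $V$ on $B$ by the following steps.

1. Prepare the subnormalized vector $d^{-3/2}\sum_g|g\rangle$ and $m$ Bell pairs.
2. Apply $O_g$ to $B$ and one half of the pairs, and rotate the Bell basis to the computational basis. This gives $d^{-3/2}\sum_{g,u}|g,u\rangle\otimes O_{g,u}$.
3. Project onto $u\neq0$, multiply by $\operatorname{sgn}(g,u)$, and apply (2).
4. Project the registers $a$ and $u$ onto uniform superpositions. This contributes factors $d^{-1/2}$ and $2^{-m}$, and leaves $2^{-m}d\sum_v|v\rangle\otimes X_v$.
5. Map $|v\rangle$ to $(I\otimes P_v)|\Omega\rangle_{A'A''}$.

The cost is $O(s)+\mathrm{poly}(n_A)$. The teleportation identity gives $\langle\Omega|_{AA'}(I\otimes V)=2^{-m}X$. By Lemma A.2, $d\,4^{-m}X^2\le J$, which completes (3). ∎

*Proof of Corollary 4.* Suppose that the gap exists. Put $\lambda=H^{c,\varepsilon_0}_\infty(A|B)$ and
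$$m=\big\lceil(n_A+\lambda+\log(8/\varepsilon_0))/2\big\rceil .$$
We have $m\ge0$ because $\lambda\ge-n_A+\log\varepsilon_0$, and the gap gives $m\le n_A$ for large $n$. By Theorem 3, $\Delta_s(\omega,\omega_0)$ is negligible for every polynomial $s$.

Let $M$ be an optimal unrestricted test, so that $\operatorname{tr}(\pi_A\otimes\rho_B)M\le2^{\lambda-n_A}$. Apply Lemma A.1 to $U_gMU_g^\dagger$ with $Z=A_-$ and $\theta=1/2$. The resulting test accepts $\omega$ with probability at least $\varepsilon_0/2$. It accepts $\omega_0$ with probability at most $2\cdot4^{n_A-m}2^{\lambda-n_A}\le\varepsilon_0/4$. Polynomial tensor powers of $\omega$ and $\omega_0$ therefore form an EFI pair, since a hybrid argument preserves their indistinguishability.

Conversely, given an EFI pair $(\tau_0,\tau_1)$, take $n$ copies of $\frac12\sum_b|b\rangle\langle b|\otimes\tau_b$. Testing whether the optimal guess from $B$ equals $A$ shows that $H^{c,1/2}_\infty\le0$. The state is indistinguishable from $\pi_A\otimes\rho_B$, so Theorem 2 gives $H^{c,\varepsilon}_s\ge n-O(\log n)$. ∎

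### B.3 Proof of Theorem 5

*Achievability.* Let $(M,J,\lambda)$ attain $H^{c,1-\varepsilon}_s$. Then $\|(I-M)\psi\|^2\le\varepsilon$ and $\operatorname{tr}_AM\le2^\lambda I$. Theorem 2 gives $c\ge-n_A$. Put $e_0=\max(c,0)$, $e_1=\max(-c,0)$ and $w=n_A-|c|$.

Alice applies $U=U_g$ and teleports $e_0$ qubits to Bob. She measures $w$ further qubits and sends him the outcome $y$. She keeps the remaining $e_1$ qubits, which we call $A_*$. Bob forms a register $\hat A$ from the teleported qubits, the string $y$, and one half $\hat A_*$ of a fresh state $\Omega_{\hat A_*A'}$. Consider his operator
$$Q_y=2^{w/2+e_1}\,M_{\hat AB}\,U^\dagger_{\hat A}\big(I\otimes|y\rangle\otimes|\Omega\rangle_{\hat A_*A'}\big).$$
Let $Q=\bigoplus_yQ_y$, and define the unit vectors
$$\phi=\bigoplus_y\langle y|U\psi,\qquad\tau=\bigoplus_y2^{-w/2}\,|\Omega\rangle_{A_*A'}\otimes\psi_{\hat ABR}.$$

The teleportation identity gives $Q^\dagger\tau=\bigoplus_y\langle y|UM\psi$. Hence $\|Q^\dagger\tau-\phi\|^2\le\varepsilon$.

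Expanding $|y\rangle\langle y|$ and the swap of $A_*$ with $\hat A_*$ in Pauli operators gives
$$Q_y\langle y|U\psi=2^{-w/2}\sum_{z,P}(-1)^{y\cdot z}\,(P\otimes I)|\Omega\rangle_{A_*A'}\otimes MU^\dagger(Z^z\otimes P)U\psi .$$
Here $z\in\{0,1\}^w$ and $P$ ranges over the Pauli operators on $e_1$ qubits. After the direct sum over $y$, the $2^w4^{e_1}=d\,2^{-c}$ terms are orthogonal. The identity term is within $\sqrt\varepsilon$ of $\tau$. Averaged over $g$, every other term has squared norm at most
$$\frac1{d^2-1}\sum_v\langle\psi|P_vMP_v|\psi\rangle=\frac{d\,\operatorname{tr}(I\otimes\rho_B)M}{d^2-1}\le\frac{2^{\lambda+1}}d .$$
These terms therefore have total squared norm at most $2^{\lambda+1-c}\le\varepsilon$ for some $g$, which we fix. Then $\|Q\phi-\tau\|^2\le4\varepsilon$.

The operator $Q$ need not be a contraction, so Bob uses amplitude amplification. Choose an odd $\ell=O(2^{(n_A-c)/2})$ such that $\alpha=1/\sin(\pi/2\ell)$ is at least $\max(4,2^{w/2+e_1})$. Applying (F4) to $Q/\alpha$ gives a contraction $Q'$ in which each singular value $z$ of $Q$ is replaced by
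$$\chi(z)=\sin\big(\ell\arcsin(z/\alpha)\big).$$
We have $1-\chi(z)\le2(z-1)^2$ for $|z|\le\alpha$. This is immediate if $|z-1|\ge1$. On $[0,2]$, the argument of the sine has derivative at most $2$ and equals $\pi/2$ at $z=1$, which gives the bound there.

Let $S=\left(\begin{smallmatrix}0&Q^\dagger\\Q&0\end{smallmatrix}\right)$ and $v=\phi\oplus\tau$. Since $\chi$ is odd,
$$2-2\operatorname{Re}\langle\tau,Q'\phi\rangle=\langle v,(I-\chi(S))v\rangle\le2\|(S-I)v\|^2\le10\varepsilon .$$
Bob runs the circuit of $Q'$ and discards its ancillas and $y$. The fidelity is at least $|\langle\tau,Q'\phi\rangle|^2\ge1-10\varepsilon$.

*Converse.* Purify the protocol to an isometry $W$. Let $G$ contain the transcript and all discarded systems, and write $\Omega_0,\Omega_1$ for the initial and final ebits. Define a vector on $G$ and an operator from $AB$ to $\hat AB$ by
$$|\zeta\rangle=\langle\Omega_1|\langle\psi|\,W\,|\Omega_0\rangle|\psi\rangle,\qquad x=\langle\zeta|\langle\Omega_1|\,W\,|\Omega_0\rangle .$$
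Both have cost $O(s)$, and $\langle\psi|x|\psi\rangle=\|\zeta\|^2=F$. So $M=x^\dagger x$ satisfies $\operatorname{tr}\rho M\ge F^2$.

We claim that for every LOCC protocol $W$, every vector $\zeta$ on $G$ and every $X\ge0$ on Bob's input,
$$\operatorname{tr}\big[\langle\zeta,\Omega_1|W(I_{\rm Alice}\otimes X)W^\dagger|\zeta,\Omega_1\rangle\big]\le2^{-e_1}\|\zeta\|^2\operatorname{tr}X .\tag{4}$$
We use induction on the number of rounds, counting a local isometry as a round with one outcome.

With no rounds, (4) holds because Bob's marginal of $\zeta\otimes\Omega_1$ has norm at most $2^{-e_1}\|\zeta\|^2$. Otherwise write $\zeta=\sum_y|y\rangle\zeta_y$, where $y$ is the first message.

If Alice speaks first, her isometry $\sum_y|y\rangle\otimes A_y$ maps the identity to a projector. Bound this projector by the identity. The left side of (4) then splits into a sum over $y$, which is at most $2^{-e_1}\sum_y\|\zeta_y\|^2\operatorname{tr}X$.

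If Bob speaks first, with Kraus operators $B_y$, note that the square root of the left side is a Hilbert–Schmidt norm. By the triangle and Cauchy–Schwarz inequalities, it is at most
$$2^{-e_1/2}\sum_y\|\zeta_y\|\big(\operatorname{tr}B_yXB_y^\dagger\big)^{1/2}\le2^{-e_1/2}\|\zeta\|(\operatorname{tr}X)^{1/2}.$$
This proves (4).

Finally, $I_A\otimes\Omega_0\otimes\rho_B\le I_{\rm Alice}\otimes X$ with $X=I\otimes\rho_B$, where the identity acts on Bob's $e_0$ qubits. Hence $\operatorname{tr}(I_A\otimes\rho_B)M\le2^{e_0-e_1}$. ∎

## C. Asymptotic equipartition

Throughout, $\sigma=\pi_A\otimes\rho_B$ and $\kappa=d^2$, so that $\rho\le\kappa\sigma$. For operators on $j$ copies, put
$$p(x,y)=\operatorname{tr}\rho^{\otimes j}x^\dagger y,\qquad q(x,y)=\operatorname{tr}\sigma^{\otimes j}yx^\dagger ,$$
and write $p(x)=p(x,x)$ and $q(x)=q(x,x)$. On one copy, $p(I-x)\ge|1-\operatorname{tr}\rho x|^2$ and $\kappa\,q(x)\ge|\operatorname{tr}\rho x|^2$. Together with the choice $x=I/(1+t)$, this gives
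$$\frac t{t+\kappa}\le K_s(t)\le\frac t{t+1}.\tag{5}$$
In particular, $0\le D_s\le2n_A$. Since $K_s$ is monotone in $t$, (5) also shows that finite Riemann sums approximate the integral defining $D_s$ uniformly in $\rho$ and $s$. The integral therefore commutes with limits along an ultrafilter.

### C.1 A likelihood ratio for a pair of forms

Consider a vector space with two positive semidefinite forms $p,q$ and an element $I$ with $p(I)=q(I)=1$. Suppose that
$$K(t):=\inf_x\ p(I-x)+tq(x)\ \ge\ \frac t{t+\kappa}.$$
Let $\mathcal H$ be the Hilbert space completion for $p+q$. The forms are represented on $\mathcal H$ by positive operators $T_p$ and $T_q$ with $T_p+T_q=1$.

For commuting positive operators $P,Q$ and a vector $e$, the spectral theorem gives
$$\inf_x\ \langle e-x,P(e-x)\rangle+t\langle x,Qx\rangle=\Big\langle e,\frac{tPQ}{P+tQ}\,e\Big\rangle .\tag{6}$$
Let $\nu$ be the spectral measure of $T_p$ in the vector $I$. Draw $z$ from the probability measure $z\,d\nu(z)$ and put $\xi=z/(1-z)$. By (6),
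$$K(t)=\mathbb E\frac t{\xi+t}.$$
We have $\mathbb E\,\xi^{-1}\le q(I)=1$. Letting $t\to\infty$ in $t(1-K(t))\le\kappa$ gives $\mathbb E\,\xi\le\kappa$. Thus $0<\xi<\infty$ almost surely, and
$$\mathbb E(\ln\xi)^2\le\kappa+1,\qquad\mathbb E\ln\xi=\int_0^\infty\Big(\frac t{1+t}-K(t)\Big)\frac{dt}t .\tag{7}$$

Let $\xi_1,\dots,\xi_b$ be independent copies of $\xi$, and put
$$G_b(t)=\mathbb E\frac t{\xi_1\cdots\xi_b+t}.$$
By (7) and Chebyshev's inequality, there is $b_0=b_0(\kappa,\delta,\varepsilon)$ such that for all $b\ge b_0$,
$$\begin{aligned}G_b(t)&\le\varepsilon/2&&\text{if }\log t\le b(\mathbb E\log\xi-\delta),\\ G_b(t)&\ge1-\varepsilon/2&&\text{if }\log t\ge b(\mathbb E\log\xi+\delta).\end{aligned}\tag{8}$$

### C.2 Blocks of fixed length

**Lemma C.1.** Fix $n_A,\delta,\varepsilon$ and $b\ge b_0$. There is a constant $C$ such that the following hold for all $\rho$ and $s$.

1. Some $x\in\mathbf O_{s^C}$ on $b$ copies satisfies $p(I-x)+2^{b(D_s-\delta)}q(x)\le\varepsilon$.
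2. If $\rho$ is $s$-preparable, every $N\in\mathbf O_s$ on $b$ copies with $0\le N\le I$ satisfies
$$\operatorname{tr}\rho^{\otimes b}N\le2^{b(D_{s^C}+\delta)}\operatorname{tr}\sigma^{\otimes b}N+\varepsilon .$$

*Proof.* If an item fails, then for every integer $n$ it fails with $C=n$ for some $\rho_n$ and some $s_n\ge2$. All limits below are taken along a fixed free ultrafilter. Call a sequence of operators $(x_n)$ *efficient* if $x_n\in\mathbf O_{s_n^c}$ for some fixed $c$. By (F1), efficient sequences are closed under linear combinations, products, adjoints and tensor products. On sequences, $p$ and $q$ denote the limits of the forms.

*Item 1.* Apply Section C.1 to the space of efficient one-copy sequences on which both forms are bounded. This space contains the sequence of minimizers for $K_{s_n}(t)$, for each $t$. Hence $K(t)\le\lim K_{s_n}(t)$, and (7) gives $\mathbb E\log\xi\ge D_*:=\lim D_{s_n}$.

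Put $t=2^{b(D_*-\delta)}$. Apply (6) on $\mathcal H^{\otimes b}$ with $P=T_p^{\otimes b}$ and $Q=T_q^{\otimes b}$. The infimum is $G_b(t)$, which is at most $\varepsilon/2$ by (8). By density, some finite sum $x$ of tensor products of efficient sequences has $p(I-x)+tq(x)<\varepsilon$. Its entries satisfy item 1 with a fixed exponent for infinitely many $n$, a contradiction.

*Item 2.* Let $\mathcal A_j$ be the space of efficient sequences on $j$ copies with uniformly bounded operator norm. Let $K^{(j)}$, $\mathcal H_j$ and $\xi^{(j)}$ be the objects of Section C.1 for this space, with $\kappa^j$ in place of $\kappa$, and write $\xi=\xi^{(1)}$. The main step is the inequality
$$K^{(j+1)}(t)\ge\mathbb E\,K^{(j)}(t/\xi).\tag{9}$$
It says that efficient joint operators do no better than sums of products of efficient operators.

To prove (9), fix $x\in\mathcal A_{j+1}$. For $a,a'\in\{p,q\}$, $v\in\mathcal A_j$ and $u\in\mathcal A_1$, let $\beta_{aa'}(v,u)$ be the limit of the product functional $a(v_n,\cdot)\otimes a'(u_n,\cdot)$ evaluated on $x_n$. The functional $a(v_n,\cdot)$ is given by a matrix of trace norm at most $a(v_n)^{1/2}$. Therefore
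$$|\beta_{aa'}(v,u)|\le\sup_n\|x_n\|\cdot\|v\|_{\mathcal H_j}\|u\|_{\mathcal H_1},$$
and $\beta_{aa'}$ extends continuously to $\mathcal H_j\times\mathcal H_1$.

Apply only the second functional to $x$. By (F3) and preparability, the result $y$ lies in $\mathcal A_j$. So $\beta_{aa'}(v,u)=a(v,y)=\langle T_av,y\rangle$. Since $T_p+T_q=1$, this means that
$$\beta_{aa'}(v,u)=(\beta_{pa'}+\beta_{qa'})(T_av,u).$$
The same reasoning applies to the other argument. With $\beta=\sum_{a,a'}\beta_{aa'}$, we obtain
$$\beta_{aa'}(v,u)=\beta(T_av,T_{a'}u).$$

Put $P=T_p\otimes T_p$ and $Q=T_q\otimes T_q$, and view $\beta$ as a conjugate-linear functional on the algebraic tensor product. For a finite sum $z$ of products $v\otimes u$ of efficient sequences, we have shown that $\beta(Pz)=p(z,x)$ and $\beta(Qz)=q(z,x)$. By Cauchy–Schwarz,
$$|\beta(Pz)|^2\le p(x)\langle z,Pz\rangle,\qquad|\beta(Qz)|^2\le q(x)\langle z,Qz\rangle .\tag{10}$$
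By continuity, (10) holds on the algebraic tensor product of $\mathcal H_j$ and $\mathcal H_1$.

For small $\zeta>0$, let $\mathcal K_\zeta$ be the tensor product of the two spectral subspaces on which $\zeta\le T_p\le1-\zeta$. On $\mathcal K_\zeta$, the operator $P$ has a bounded inverse that preserves algebraic tensors. So (10) shows that $\beta$ is bounded there, and $\beta(z)=\langle z,\hat x\rangle$ for some $\hat x\in\mathcal K_\zeta$. It also gives
$$\langle\hat x,P\hat x\rangle\le p(x),\qquad\langle\hat x,Q\hat x\rangle\le q(x).$$
The map $x\mapsto\hat x$ is linear, and $\hat I$ is the projection of $I\otimes I$ onto $\mathcal K_\zeta$. Applying the first bound to $I-x$ and the second to $x$, we get from (6)
$$p(I-x)+tq(x)\ge\Big\langle\hat I,\frac{tPQ}{P+tQ}\hat I\Big\rangle .$$
As $\zeta\to0$, the right side increases to $\mathbb E[t/(\xi^{(j)}\xi+t)]$, with the two variables independent. This proves (9).

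By induction, $K^{(b)}\ge G_b$. Every efficient sequence eventually lies in $\mathbf O_{s_n^n}$, so $K^{(1)}(t)\ge\lim K_{s_n^n}(t)$. By (7), $\mathbb E\log\xi\le D_*:=\lim D_{s_n^n}$. For $t=2^{b(D_*+\delta)}$, (8) then gives $K^{(b)}(t)\ge1-\varepsilon/2$.

On the other hand, the violating operators $N_n$ form an element $N\in\mathcal A_b$. Since $0\le N_n\le I$,
$$p(I-N)+tq(N)\le\lim\big(1-\operatorname{tr}\rho_n^{\otimes b}N_n+t\operatorname{tr}\sigma_n^{\otimes b}N_n\big)\le1-\varepsilon .$$
This is a contradiction. ∎

### C.3 Proof of Theorem 7, item 1

Fix a small $\varepsilon>0$ and some $b\ge b_0$. Take $x\in\mathbf O_S$ from Lemma C.1, where $S=s^C$, and put $t=2^{b(D_s-\delta)}$. Let $\psi$ purify $\rho^{\otimes b}$.

*From an operator to a test.* Put $L=\lceil S^2/\varepsilon\rceil$ and $N=f_L(xx^\dagger/S^2)$. This is an effect of size $\mathrm{poly}(S)$. By (1), $N\le(2/\varepsilon)xx^\dagger$ and $\|(I-N)^{1/2}x\|^2\le S^2/L\le\varepsilon$. Writing $\psi=x\psi+(I-x)\psi$ gives $\|(I-N)^{1/2}\psi\|\le2\sqrt\varepsilon$. Hence
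$$\operatorname{tr}\rho^{\otimes b}N\ge1-4\varepsilon,\qquad\operatorname{tr}\sigma^{\otimes b}N\le2/t .$$

*From a test to a channel.* Write $N=z^\dagger z$ as in (F2). Let $V$ prepare $\Omega_{A'A''}$ on two copies of $A^b$ and apply $z$ to $A''B^b$. Then $V^\dagger V=d^{-b}\operatorname{tr}_{A^b}N$, which we write as $\sin^2\Theta$.

Suppose first that $\varepsilon t\ge1$. Let $\ell$ be the largest odd integer with $\ell^2\le\varepsilon t$, so that $\ell^2\ge\varepsilon t/9$ and $\ell\le d^b$. Define an operator on $B^b$ by
$$F=\frac{\sin\ell\Theta}{\ell\sin\Theta}=\frac1\ell\sum_{|j|\le(\ell-1)/2}\cos2j\Theta .$$
By (F1) and (F4), both $F$ and $\ell VF$ have cost $\mathrm{poly}(S)$. Put $M=FNF=(zF)^\dagger(zF)$. Lemma A.2, applied to $\ell VF$, gives $M\le d^b\ell^{-2}J$.

From $1-\cos2j\Theta\le2j^2\sin^2\Theta$ we get $(I-F)^2\le2(I-F)\le\ell^2\sin^2\Theta$. Thus $\|(I-F)\psi\|^2\le\ell^2\operatorname{tr}\sigma^{\otimes b}N\le2\varepsilon$. With $\varepsilon'=7\sqrt\varepsilon$, we conclude that
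$$\operatorname{tr}\rho^{\otimes b}M\ge1-\varepsilon',\qquad M\le2^{\lambda_b}J,\qquad\lambda_b=b(h_s+\delta)+\log(9/\varepsilon).$$
If $\varepsilon t<1$, the same bounds hold with $M=I$ and $J=I/d^b$.

*From one block to $k$ copies.* Run $M$ on each of $r=\lfloor k/b\rfloor$ blocks, and accept if at least $u=\lceil(1-2\varepsilon')r\rceil$ of them pass. By Hoeffding's inequality, $\rho^{\otimes k}$ is accepted with probability at least $1-e^{-2\varepsilon'^2r}$. The effect of this test is at most $\sum_{|\mathcal S|=u}M^{\otimes\mathcal S}\otimes I$, where $\mathcal S$ ranges over sets of blocks.

Consider the channel with Choi operator $(J+I/d^b)/2$ on each block and maximally mixed output on the leftover copies. Its Choi operator dominates the test with exponent
$$r+u\lambda_b+(k-ub)n_A\le k\Big(h_s+\delta+4\varepsilon'n_A+\frac{\log(18/\varepsilon)}b\Big)+2bn_A .$$
Here we used $|h_s|\le n_A$. Choose $\varepsilon$ small, then $b$ large, then $k_0$ large, and rescale $\delta$. All circuits have size $\mathrm{poly}(ks)$. ∎

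### C.4 Proof of Theorem 7, item 2

If $M\le2^\lambda J$, then $\operatorname{tr}(I\otimes\rho_B)^{\otimes k}M\le2^\lambda$. It therefore suffices to prove the following statement.

**Proposition C.2.** Fix $n_A$ and $\delta>0$. There are $C,\gamma,k_0>0$ such that, for every $s$-preparable $\rho$, every $k\ge k_0$ and every $M\in\mathbf E_s$ on $k$ copies,
$$\operatorname{tr}(I\otimes\rho_B)^{\otimes k}M\le2^{k(h_{(2^ks)^C}-\delta)}\quad\Longrightarrow\quad\operatorname{tr}\rho^{\otimes k}M<2^{-\gamma k}.$$

*Proof.* We prove the statement with $5\delta$ in place of $\delta$. Put $\varepsilon=d^{-16/\delta}/2$. Fix $b\ge\max(b_0,8/\delta)$ and put $\theta=4/(\delta b)\le1/2$. Pad $M$ with identities so that it acts on $r=\lceil k/b\rceil$ blocks of length $b$.

Let $\eta=24^{-r}$ and $S=(2^ks)^{C_1}$, for a large constant $C_1$. Apply item 2 of Lemma C.1 at size $S$, and let $D=D_{S^C}$ be the quantity appearing there. Define
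$$\mu_1=\lceil2^{b(D+\delta)}\rceil,\qquad\mu_2=\lceil\kappa^b/\varepsilon\rceil .$$
Since $0\le D\le2n_A$, both are bounded independently of $C_1$.

Let $M_j$ be the effect obtained by feeding $\sigma^{\otimes b}$ into each of the first $j$ blocks of $M$. It has size $O(ks)$. Write $\langle\cdot\rangle$ for the expectation in copies of $\rho$, and put $\Phi_j(L)=\langle f_L(M_j)\rangle$. We claim that for $L\le\max(\mu_1,\mu_2)^r$,
$$\Phi_j(L)\le6\,\Phi_{j+1}(\mu_1L)+6\varepsilon\,\Phi_{j+1}(\mu_2L)+3\eta .\tag{11}$$

Let $X$ be obtained by feeding $\rho^{\otimes b}$ into the first block of $f_L(M_j)$. Then $\Phi_j(L)=\langle X\rangle$, $0\le X\le I$ and $X\le\kappa^bLM_{j+1}$. Put $F_i=f_{\mu_iL}(M_{j+1})$, and split the identity as
$$I=F_1+F+F',\qquad F=(I-F_1)F_2,\qquad F'=(I-F_1)(I-F_2).$$
These operators are all functions of $M_{j+1}$. Since $X\ge0$,
$$\langle X\rangle\le3\big(\langle F_1XF_1\rangle+\langle FXF\rangle+\langle F'XF'\rangle\big).$$
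The first term is at most $\langle F_1\rangle$. By (1), the third is at most $\kappa^bL\langle(I-F_2)M_{j+1}\rangle\le\varepsilon\langle F_2\rangle$.

For the second term, put $w=\langle F^2\rangle\le\langle F_2\rangle$. If $w<\eta$, the term is at most $\eta$. Otherwise, feed copies of $\rho$ into all but the first block of $(I\otimes F)f_L(M_j)(I\otimes F)$. This gives an operator $N$ on one block with $0\le N\le wI$. By (F1)–(F3), its cost is $2^{O(k)}s$, so $N/w\in\mathbf O_S$ if $C_1$ is large enough. Lemma C.1 and (1) now give
$$\langle FXF\rangle=\operatorname{tr}\rho^{\otimes b}N\le\mu_1\operatorname{tr}\sigma^{\otimes b}N+\varepsilon w\le\mu_1L\langle F^2M_{j+1}\rangle+\varepsilon w\le\langle F_1\rangle+\varepsilon\langle F_2\rangle .$$
This proves (11). Each $M_j$ is built directly from $M$, so circuit sizes do not accumulate from one step to the next.

The last operator $M_r$ is the scalar $\beta=\operatorname{tr}\sigma^{\otimes k}M$. Hence $\Phi_r(L)\le\min(1,L\beta)\le(L\beta)^\theta$. Iterating (11) gives
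$$\operatorname{tr}\rho^{\otimes k}M=\Phi_0(1)\le\big(6\mu_1^\theta+6\varepsilon\mu_2^\theta\big)^r\beta^\theta+12^r\eta .$$
Our choices give $\varepsilon\mu_2^\theta\le\sqrt{2\varepsilon}\,d^{8/\delta}=1$. So the bracket is at most $12\mu_1^\theta\le2^{\theta b(D+3\delta)}$. For large $k$, it follows that
$$\operatorname{tr}\rho^{\otimes k}M\le\big(2^{k(D+4\delta)}\beta\big)^\theta+2^{-k/b}.$$
The hypothesis says that $\beta\le2^{-k(D+5\delta)}$, so the right side decays exponentially in $k$. ∎

## D. Rates

*Proof of Theorem 8.* We use Theorem 7 and Proposition C.2 with accuracy $\delta/2$, and adjust the constants as needed.

For item 1, combine item 1 of Theorem 7 with item 1 of Theorem 5. Take the error exponent small enough that $\log(2/\varepsilon)+1\le\delta k/2$. If the permitted cost exceeds $kn_A$, Alice simply teleports $A^k$.

For item 2, the state $\rho^{\otimes k}$ is $ks$-preparable. Item 2 of Theorem 5 gives a test of size $O(ks)$ to which Proposition C.2 applies, so $F^2<2^{-\gamma k}$.

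Item 3 is Theorem 3 combined with item 2 of Theorem 7.

For item 4, take the test $M$ from item 1 of Theorem 7. It satisfies $\operatorname{tr}\sigma^{\otimes k}M\le2^{k(h_s+\delta/2-n_A)}$. Apply Lemma A.1 to $\sum_g|g\rangle\langle g|\otimes U_gMU_g^\dagger$, with $Z=A_-$ and $\theta=2^{-\delta k/4}$. The resulting test accepts $\omega$ with probability at least $(1-\theta)(1-2^{-\gamma k})$. It accepts $\omega_0$ with probability at most
$$\frac2\theta\,4^{kn_A-m}\,2^{k(h_s+\delta/2-n_A)}\le2\cdot2^{-\delta k/4}.$$
Its size is $\mathrm{poly}(2^ks)\,s_0$. ∎

*Proof of Theorem 10.* Apply Theorem 8 to single qubits, with accuracy $\delta/2$ and $k$ a large multiple of $\log(n_A/\varepsilon)$. Then $(2^ks)^C=(s/\varepsilon)^{O(1)}$, because $s\ge n_A$.

For item 1, merge $A_1^k,A_2^k,\dots$ in order. At stage $i$, Bob holds $(A_1\cdots A_{i-1}B)^k$, and the later qubits belong to the reference. The costs add. The errors add in trace distance, to a total of at most $n_A2^{-\gamma k/2}\le\varepsilon$.

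For item 2, decouple each $A_i^k$ with an independent seed, at the rate given by $h_{s'}(A_i|A_1\cdots A_{i-1}B)$. Replace the outputs by maximally mixed states in the order $i=n_A,\dots,1$. At step $i$, an observer holding $(A_1\cdots A_{i-1}B)^k$ can efficiently produce the real outputs for earlier indices and the ideal outputs for later ones. By item 3 of Theorem 8, each replacement changes the acceptance probability by at most $2^{-\gamma k}$. ∎

*Proof of Corollary 9.* Fix a sufficiently large constant $k$, and run the two sequential protocols above on $A_1$ and $A_2$ with accuracy $\delta/4$. The merging protocol has polynomial size and fidelity above $1/2$. Comparing its cost with item 2 of Theorem 8, applied to $A_1A_2$, gives the first inequality.

For the second, choose the decoupling rates so that the scheme has advantage below $1/2$ against tests of the size appearing in item 4 of Theorem 8 for $A_1A_2$. The total number of kept qubits must then lie below the threshold in that item, which gives the second inequality. ∎
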